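\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On exponential convergence of SGD in a frozen random subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large models can often be trained inside a random $k$-dimensional subspace that is drawn once and never changed. Bassily, Belkin and Ma asserted that the Polyak--\L{}ojasiewicz (PL) condition survives every well-conditioned embedding. We show that it can be lost even under a Gaussian embedding, but that exponential convergence can be kept. Suppose the sample losses are smooth and non-negative, and their average is $\alpha$-PL with a Hessian of nuclear norm at most $\tau$. Run SGD in the subspace with a large enough batch, adding decaying noise and removing the radial part of each step. Then $k=O((\tau/\alpha)\log(1/\eps))$ dimensions suffice to reduce the loss by a factor $\eps$, with probability $0.99$ and at the full-space rate up to a constant. The model size does not enter, and every method needs $k>\tau/\alpha$ in the worst case. We prove a similar bound for plain, randomly initialized SGD under conditions at the initial point only, which include a bound on radial curvature. Under global smoothness and PL assumptions with Lipschitz Hessians, a logarithm of the problem parameters replaces $\log(1/\eps)$, and we obtain convergence to an exact interpolating solution.
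\end{abstract}

\section{Introduction}

An over-parametrized model can often be trained through far fewer parameters than it has. One draws a random matrix $G\in\re^{d\times k}$, writes the weights as $w=\bar w+Gv$, and runs stochastic gradient descent (SGD) on $v$. Li et al.~\cite{Li} found that $k$ can be orders of magnitude smaller than $d$, and called the smallest workable value the intrinsic dimension. The same effect occurs in the fine-tuning of language models~\cite{AGZ}.

Bassily, Belkin and Ma~\cite{BBM} provide a natural setting in which to explain this. Call an average $\cL=\frac1n\sum_i\ell_i$ of non-negative losses $\alpha$-PL if $\|\nabla\cL\|^2\ge\alpha\cL$ everywhere. This forces interpolation, and they prove that constant-step SGD converges exponentially when the losses are also smooth. Their Claim~1 and Corollary~1 state that the condition and the convergence persist under any map $\re^k\to\re^d$ with a well-conditioned Jacobian. For $k<d$ this is incorrect, because the gradient may fall into the kernel of the transposed Jacobian.

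In this note we determine, up to a logarithmic factor, how large $k$ must be for exponential convergence under a Gaussian embedding. There are three obstacles.
\begin{itemize}
\item \emph{Dependence on the embedding.} A random matrix preserves the norm of a fixed vector. The gradients met in training depend on $G$, and adaptively chosen inputs can defeat a linear sketch~\cite{HW}.
\item \emph{Moving curvature.} We bound the Hessian only pointwise. Its leading eigenvectors may vary from point to point, so there is no single subspace for $G$ to preserve.
\item \emph{Spurious critical points.} The restricted loss can have critical points of value of order $(\tau/k)^2$, even when the PL and smoothness constants are of order one. Excluding them above level $\eps$ would require $k\gtrsim\tau/\sqrt\eps$. A logarithmic dependence on $\eps$ must therefore come from the dynamics.
\end{itemize}

\noindent{\bf Technical contributions:}
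We show that a suitably randomized gradient method acquires information about $G$ at a rate of order $\tau$ per unit of total step size. The failure of the embedding at a fixed point has probability $e^{-ck}$. Finding such a point therefore takes a total step size of order $k/\tau$.

Section~\ref{sec:pert} uses the assumptions of~\cite{BBM}, for $C^2$ losses, together with a bound $\tau$ on the nuclear norm of $\nabla^2\cL$. A perturbed large-batch SGD then needs only $k=O((\tau/\alpha)\log(1/\eps))$ at constant confidence. Without the PL condition, its full-batch version finds a point with $\|\nabla\cL\|^2=O(\tau\cL(\bar w)/k)$.

Section~\ref{sec:plain} treats plain SGD with any batch size. Its hypotheses concern only the random initial point. They include a bound on the curvature under rescaling of the initialization, which the perturbed method does not need. We verify them for two classes of problems. Section~\ref{sec:exact} proves convergence to zero loss under global hypotheses that include Lipschitz Hessians.

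Section~\ref{sec:lower} shows that the stationarity bound is optimal up to a constant and the PL bounds up to logarithms. It also constructs the spurious critical points. We do not know whether the logarithm is needed, and we have not optimized constants.

\paragraph{Examples and Related Work:}
See~\cite{KNS} for the PL condition and~\cite{LZB} for its role in wide networks. Theories of the intrinsic dimension~\cite{Larsen,Cheng} and of random embeddings~\cite{CMO} study when the subspace \emph{meets} a set of low loss. As noted in~\cite{Larsen,Cheng}, whether the optimizer finds that set is a separate question. Subspace and zeroth-order methods~\cite{Kozak,Malladi,Yue,Ghosh} draw new directions as they run. For these, \cite{Malladi,Yue} showed that a Hessian trace can replace $d$. Related dimension-free bounds for sketched distributed training appear in~\cite{Shri}. To our knowledge, no earlier result gives a gradient method with one frozen matrix a nearly optimal dimension on this class of non-convex losses.

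Two of our tools come from generalization theory. Comparing a noisy method with a data-independent process is standard there~\cite{Mou,PJL}. Clerico et al.~\cite{Clerico} control the density of randomly initialized gradient descent through the Hessian trace. We use these ideas with $G$ in the role of the data. The maximal function argument in Section~\ref{sec:plain} is a Lusin--Lipschitz estimate of the kind used in~\cite{CDL}. Radial components of updates are removed, for a different purpose, in~\cite{Heo}.

\section{Exponential Convergence of Perturbed SGD for PL Losses}\label{sec:pert}

\paragraph{Training in a subspace:}
Throughout, the losses $\ell_i:\re^d\to[0,\infty)$ are $C^2$. A mini-batch $B$ consists of $m$ indices drawn uniformly with replacement, and $\ell_B$ is the corresponding average. The matrix $G\in\re^{d\times k}$ has independent $N(0,1/k)$ entries, and $\Phi(v)=\bar w+Gv$ for a fixed $\bar w$. We write $F,F_i,F_B$ for the compositions of $\cL,\ell_i,\ell_B$ with $\Phi$, and $w_t=\Phi(v_t)$. Let $P_v$ be the orthogonal projection onto $v^\perp$, with $P_0=P_{e_1}$. For fixed $v$, the matrix $GP_v$ is independent of $\Phi(v)$.

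The letters $C,c$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $c_0$ is a fixed small universal constant. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\E[X;\cE]=\E[X\mathbf 1_\cE]$. Probabilities include the draw of $G$. We take $k$ larger than a universal constant, since our probability bounds are otherwise trivial.

A non-negative $\beta$-smooth function satisfies $\|\nabla f\|^2\le2\beta f$. We also use three Gaussian facts~\cite{Pisier,Ver}.
\begin{itemize}
\item[(G1)] For a standard Gaussian $\xi$, a locally Lipschitz $f$ and $p\ge1$, we have $\|f(\xi)-\E f(\xi)\|_{L^p}\lesssim\sqrt p\,\|\nabla f(\xi)\|_{L^p}$.
\item[(G2)] For a fixed matrix $A$ and a standard Gaussian matrix $U$ with at most $k$ columns, $\E\|AU\|\le\|A\|_F+\sqrt k\|A\|$.
\item[(G3)] Fix $v$ and a subspace of $\re^d$ of dimension at most $ck$. With probability $1-Ce^{-ck}$, every $y$ in it satisfies $\|P_vG^Ty\|^2\ge\frac45\|y\|^2$.
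\end{itemize}

Perturbed SGD starts at $v_0=0$ and, with independent $\zeta_t\sim N(0,I_k)$, sets
\begin{equation}\label{eq:pert}
v_{t+1}=v_t+P_{v_t}\big(-\eta\nabla F_{B_t}(v_t)+\sigma_t\zeta_t\big).
\end{equation}

\begin{theorem}\label{thm:pert}
Suppose that $\|\nabla^2\cL\|\le\lambda$ and $\|\nabla^2\cL\|_*\le\tau$ everywhere, with $\lambda\le\tau$. Let $\Delta>0$ bound $\cL(\bar w)$, and let $\eta=c_0/\lambda$ and $T\ge1$. In each case below, the iteration \eqref{eq:pert} satisfies the stated bound for an event $\cE$ with $\pr(\cE^c)\le C\tau T/(\lambda k)$.
\begin{itemize}
\item[(a)] Let each $\ell_i$ be $\beta$-smooth and let $\cL$ be $\alpha$-PL, with $\alpha\le\lambda$, $m\ge\beta/\alpha$ and $T\ge\lambda/\alpha$. Put $\Delta_t=(1-\alpha\eta/4)^t\Delta$ and $\sigma_t^2=c_0\alpha\eta\Delta_t/\tau$. Then
\[\E[\cL(w_t);\cE]\le\Delta_t\qquad(t\le T).\]
\item[(b)] Assume nothing further, use the full gradient, and put $\sigma_t^2=\Delta/(\tau T)$. Then
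\[\E\big[\min_{t<T}\|\nabla\cL(w_t)\|^2;\cE\big]\lesssim\lambda\Delta/T.\]
\end{itemize}
\end{theorem}

By Markov's inequality, (a) gives loss at most $\eps\Delta$ with probability $1-\delta$ after $O(\frac\lambda\alpha\log\frac2{\eps\delta})$ steps, provided that
\begin{equation}\label{eq:k}
k\ge\frac{C\tau}{\alpha\delta}\log\frac2{\eps\delta}.
\end{equation}
For $m=\lceil\beta/\alpha\rceil$, the number of sample gradients has the same order as in~\cite[Theorem~1]{BBM} with batch size one. In (b), taking $T$ of order $\lambda k/\tau$ gives squared gradient norm $O(\tau\Delta/k)$ at any constant confidence.

We first bound the second-order error of a single step.

\begin{claim}\label{cl:step}
Let $k\ge\tau/\lambda$. Fix $w,g\in\re^d$, $\sigma>0$ and $P=P_v$, and put $R_w(y)=\cL(w+y)-\cL(w)-\langle\nabla\cL(w),y\rangle$. Then, as a function of $G$,
\[\Big\|\big(\E_\zeta R_w(GP(-\eta G^Tg+\sigma\zeta))\big)_+\Big\|_{L^k}\lesssim\tau\sigma^2+\lambda\eta^2\|g\|^2.\]
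\end{claim}

\begin{proof}
Write $R=R_w$. For $y\sim N(0,r^2I_d)$, let $D=\E\cL(\cdot+y)-\cL$. The heat equation gives $|D|\le\tau r^2/2$ everywhere. Thus $D+\tau r^2/2$ is non-negative and $2\lambda$-smooth, so $\|\nabla D\|^2\le4\lambda\tau r^2$. We have $\E R(y)=D(w)$, $\E\nabla R(y)=\nabla D(w)$ and $\|\nabla^2\cL\|_F^2\le\lambda\tau$. The Gaussian Poincar\'e inequality now gives
\begin{equation}\label{eq:heat}
|\E R(y)|\le\tau r^2/2,\qquad \E\|\nabla R(y)\|^2\le5\lambda\tau r^2.
\end{equation}

Next fix $b\in\re^k$, and put $h=b+\sigma P\zeta$, $\omega^2=\sigma^2+\|b\|^2$ and $S=\tau\sigma^2+\lambda\|b\|^2$. Both $\lambda\omega^2$ and $\tau\E\|h\|^2/k$ are at most $S$. Define
\[\Psi(G)=\E_\zeta R(Gh),\qquad Y(G)=\big(\E_\zeta\|\nabla R(Gh)\|^2\big)^{1/2}.\]
By \eqref{eq:heat}, $|\E\Psi|\le S$ and $\E Y^2\le5\lambda S$. Every matrix $A$ satisfies $\E_\zeta\|Ah\|^2\le\omega^2\|A\|_F^2$. Hence $Y$ is $\lambda\omega$-Lipschitz in the Frobenius norm, and $\|\nabla\Psi\|_F\le\omega Y$. The entries of $G$ have variance $1/k$, so (G1) yields
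\begin{equation}\label{eq:fixedb}
\|Y\|_{L^{2k}}\lesssim\sqrt{\lambda S},\qquad\|\Psi\|_{L^k}\lesssim S+\omega\sqrt{\lambda S}\lesssim S.
\end{equation}

In the claim, $b=-\eta PG^Tg$ is random. Write $g=\|g\|e$ with $\|e\|=1$, so that $b$ depends only on $z=G^Te$. Let $z'$ be an independent copy of $z$. Then $\tilde G=G+e(z'-z)^T$ has the law of $G$ and is independent of $z$. By smoothness,
\[R(Gh)\le R(\tilde Gh)+\tfrac1{2\lambda}\|\nabla R(\tilde Gh)\|^2+\lambda\langle z-z',h\rangle^2.\]
Therefore $\E_\zeta R(Gh)\le\Psi(\tilde G)+Y(\tilde G)^2/(2\lambda)+S\|z-z'\|^2$. Given $z$, the right side has $L^k$ norm $\lesssim S(1+\|z\|^2)$ by \eqref{eq:fixedb}. Finally, $S\le\tau\sigma^2+\lambda\eta^2\|g\|^2\|z\|^2$ and $\|z\|_{L^{4k}}\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
We may assume $k\ge C\tau T/\lambda$, since otherwise $\cE=\emptyset$ works. In case (a),
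\[\E_B\|\nabla\ell_B\|^2\le\|\nabla\cL\|^2+2\beta\cL/m\le3\|\nabla\cL\|^2.\]
The resulting bound is trivial in case (b). Given $G$, call $v$ \emph{good at time $t$} if, with $w=\Phi(v)$ and $P=P_v$,
\begin{gather*}
\|PG^T\nabla\cL(w)\|^2\ge\tfrac34\|\nabla\cL(w)\|^2,\qquad
\E_B\|PG^T\nabla\ell_B(w)\|^2\le C_1\|\nabla\cL(w)\|^2,\\
\E_{B,\zeta}R_w\big(GP(-\eta G^T\nabla\ell_B(w)+\sigma_t\zeta)\big)\le C_1\big(\tau\sigma_t^2+\lambda\eta^2\|\nabla\cL(w)\|^2\big).
\end{gather*}
For fixed $v$, these conditions involve only $w$ and the independent matrix $GP$. Condition on $w$. Apply (G3), Claim~\ref{cl:step}, Minkowski's inequality over $B$, and Markov's inequality for $k$-th moments. For a large universal $C_1$, a fixed $v$ is then good at time $t$ with probability $1-Ce^{-ck}$.

\emph{Descent.} Let $\nu$ be the first $t$ at which $v_t$ is not good. Put $a_t=\E[F(v_t);\nu>t]$ and $g_t=\E[\|\nabla\cL(w_t)\|^2;\nu>t]$. Choose $c_0\le1/(8C_1)$. Since $F\ge0$, the first and third conditions give
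\[a_{t+1}\le a_t-\tfrac58\eta g_t+C_1\tau\sigma_t^2.\]
In case (b) this yields $\eta\sum_{t<T}g_t\lesssim\Delta$. In case (a) we have $g_t\ge\alpha a_t$, so
\[a_{t+1}+\eta g_t/8\le(1-\alpha\eta/2)a_t+\alpha\eta\Delta_t/8.\]
Induction gives $a_t\le\Delta_t$. Dividing by $\Delta_{t+1}$ and summing gives $\eta\sum_{t<T}g_t/\Delta_t\lesssim1+\alpha\eta T$. Both conclusions therefore hold for $\cE=\{\nu>T\}$, and in both cases
\begin{equation}\label{eq:budget}
\sum_{t<T}\eta^2g_t/\sigma_t^2\lesssim\tau T/\lambda.
\end{equation}

\emph{Probability of $\cE$.} Switch off the gradient term from time $\nu$ on. This does not change $\nu$. Let $\pr$ be the resulting law of $G$, the batches and $v_0,\dots,v_T$. Let $\mathbb Q$ be their law when the gradient term is always off.

Given $G$, the past and $B_t$, both increments are Gaussian with covariance $\sigma_t^2P_{v_t}$. Their means differ by $\eta P_{v_t}\nabla F_{B_t}(v_t)\mathbf 1_{\nu>t}$. The chain rule for relative entropy, the second condition and \eqref{eq:budget} give $\mathrm{KL}(\pr\|\mathbb Q)\lesssim\tau T/\lambda$.

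Under $\mathbb Q$ the path is independent of $G$. Hence $\mathbb Q(\cE^c)\le C(T+1)e^{-ck}$, and so $\log(1/\mathbb Q(\cE^c))\gtrsim k$. The data processing inequality gives
\[\pr(\cE^c)\log\big(1/\mathbb Q(\cE^c)\big)\le\mathrm{KL}(\pr\|\mathbb Q)+\log2,\]
which finishes the proof.
\end{proof}

\section{Convergence of Plain SGD from Conditions at Initialization}\label{sec:plain}

We now remove the noise and the projection, and consider
\begin{equation}\label{eq:plain}
v_0\sim N(0,s^2I_k),\qquad v_{t+1}=v_t-\eta\nabla F_{B_t}(v_t),\qquad\eta=c_0\min\Big\{\frac1\beta,\frac{\alpha m}{\lambda\beta}\Big\}.
\end{equation}
For $m=1$ this is the step size of~\cite{BBM} up to a constant. The initial point is $w_0=\bar w+s_0u$, where $s_0=\|v_0\|/\sqrt k$ concentrates at $s$, and $u\sim N(0,I_d)$ is independent of $v_0$. For a loss $\ell$ with $H=\nabla^2\ell(w_0)$, define
\[\Lambda(\ell)=\|H\|+\frac{\|H\|_F+\|Hu\|}{\sqrt k}+\frac{|\tr H|+|u^THu|+\ell(w_0)/s^2}{k}.\]
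The terms containing $u$ measure radial curvature, that is, the response to rescaling the initialization.

\begin{assumption}[Conditions at initialization]\label{as:init}
There are constants $0<\alpha\le\lambda\le\beta\le\tau$ and $\Delta>0$ with $\E\cL(w_0)\le\Delta\le\tau s^2$ such that:
\begin{itemize}
\item[(i)] $\|\Lambda(\cL)\|_{L^k}\le\lambda$, and $\|\Lambda(\ell_i)\|_{L^k}\le\beta$ for all $i$.
\item[(ii)] With probability at least $1-e^{-k}$, writing $H_i=\nabla^2\ell_i(w_0)$,
\[\|\nabla\cL(w_0)\|^2\ge\alpha\cL(w_0),\qquad\frac1n\sum_i\Big(|\tr H_i|+\frac{\|H_i\|_F^2}\beta\Big)\le\tau\Big(1+\frac{\cL(w_0)}\Delta\Big).\]
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:plain}
Under Assumption~\ref{as:init}, for every $T\ge1$ there is an event $\cE$ with $\pr(\cE^c)\le C\eta\tau T/k+CnTe^{-ck}$ such that the iteration \eqref{eq:plain} satisfies
\[\E[\cL(w_t);\cE]\le(1-\alpha\eta/2)^t\Delta\qquad(t\le T).\]
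\end{theorem}

Take $T$ of order $\frac1{\alpha\eta}\log\frac2{\eps\delta}$. Under \eqref{eq:k} we have $T\lesssim k^2$. Thus \eqref{eq:k} and $k\ge C\log n$ give loss at most $\eps\Delta$ with probability $1-\delta$.

The restricted losses need not have Lipschitz gradients. The next claim finds a large set on which they behave as if they did. Put $\rho=s\sqrt k$. Let $\lambda_f=\lambda$ for $f=F$, and $\lambda_f=\beta$ for $f=F_i$.

\begin{claim}\label{cl:set}
There are a universal $K\ge1$ and Borel sets $\cA=\cA(G)\subset\{\|v\|\le2\rho\}$ with $\pr(v_0\notin\cA)\le Cne^{-ck}$ and the following properties. For $v,v'\in\cA$ and $f\in\{F,F_1,\dots,F_n\}$,
\begin{gather}
\|\nabla^2f(v)\|\le K\lambda_f,\qquad\|\nabla F(v)\|^2\ge\tfrac34\alpha F(v),\qquad\tfrac1n\textstyle\sum_iq_i(v)\lesssim\tau(1+F(v)/\Delta),\label{eq:point}\\
\|\nabla f(v)-\nabla f(v')\|\le2K\lambda_f\|v-v'\|,\qquad\|\nabla f(v)\|^2\le8K\lambda_ff(v),\label{eq:lip}\\
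f(v')\le f(v)+\langle\nabla f(v),v'-v\rangle+3K\lambda_f\|v'-v\|^2,\label{eq:taylor}
\end{gather}
where $q_i=|\tr\nabla^2F_i|+\|\nabla^2F_i\|_F^2/\beta$.
\end{claim}

\begin{proof}
We list events for $(v_0,G)$ whose total failure probability is at most $Cne^{-ck}$. The set $\cA(G)$ consists of the values of $v_0$ for which they all hold. The first events are $\|v_0\|\le2\rho$, Assumption~\ref{as:init}(ii), $\Lambda(\cL)\le K\lambda$, and $\Lambda(\ell_i)\le K\beta$ for all $i$.

\emph{Pointwise bounds.} Condition on $(v_0,u)$. In an orthonormal basis beginning with $v_0/\|v_0\|$, we have $\sqrt kG=[u\ \Gamma]$ with $\Gamma$ standard Gaussian. If $H$ is the Hessian at $w_0$ of the loss behind $f$, then
\[k\nabla^2f(v_0)=\begin{pmatrix}u^THu&u^TH\Gamma\\ \Gamma^THu&(\tr H)I+W\end{pmatrix},\qquad W=\Gamma^TH\Gamma-(\tr H)I.\]
Let $\Gamma'$ be an independent copy of $\Gamma$. The matrices $U,V=(\Gamma\pm\Gamma')/\sqrt2$ are independent and standard Gaussian, and $W=\E_{\Gamma'}[U^THV+V^THU]$. For fixed $A$, (G1) and (G2) give, in $L^{2k}$,
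\[\|AU\|\lesssim\|A\|_F+\sqrt k\|A\|,\qquad\|AU\|_F\lesssim\sqrt k\|A\|_F.\]
The second bound also holds for $|\tr AU|$ when $AU$ is square. Use Jensen's inequality, and apply these bounds first to $U$ and then to $V$. In conditional $L^{2k}$ we obtain
\begin{equation}\label{eq:W}
\|W\|\lesssim\sqrt k\|H\|_F+k\|H\|,\qquad\|W\|_F+|\tr W|\lesssim k\|H\|_F.
\end{equation}
Likewise $\|\Gamma^THu\|\lesssim\sqrt k\|Hu\|$. So $X=\|\nabla^2f(v_0)\|$ satisfies $\|X\|_{L^k}\lesssim\lambda_f$, and Markov's inequality gives the first bound in \eqref{eq:point}. The second follows from (G3).

On the events listed so far, $|\tr H_i|\le K\beta k$, and the first row of $\nabla^2F_i(v_0)$ has norm at most $K\beta$. Hence
\[q_i(v_0)\lesssim\beta+|\tr H_i|+\frac{\|W_i\|_F^2+(\tr W_i)^2}{\beta k^2}.\]
By \eqref{eq:W} and the Minkowski and Markov inequalities, the average of the last term is $\lesssim\frac1n\sum_i\|H_i\|_F^2/\beta$ with probability $1-e^{-k}$. This gives the third bound.

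\emph{Bad directions.} Put $J=K\lambda_f$. Call a unit vector $\theta$ \emph{bad at $v$} if $\int_0^r\|\nabla^2f(v+t\theta)\|\,dt>Jr$ for some $r\le4\rho$. Let
\[e(y)=\|\nabla^2f(y)\|\,\mathbf 1\{\|\nabla^2f(y)\|>J/2,\ \|y\|\le6\rho\}.\]
If $\|v\|\le2\rho$ and $\theta$ is bad at $v$, the average of $e$ over some segment $[v,v+r\theta]$ exceeds $J/2$. Apply the one-sided Hardy--Littlewood inequality on the lines parallel to $\theta$. It shows that such $v$ have volume at most $(2/J)\int e$.

On the ball of radius $6\rho$, the density of $v_0$ is within a factor $e^{18k}$ of its maximum. So the expected fraction of bad directions at $v_0$, counted on $\{\|v_0\|\le2\rho\}$, is at most
\[e^{18k}\,\E[2X/J;\,2X>J]\le e^{18k}\,\E(2X/J)^k.\]
For large $K$, this fraction is therefore at most $4^{-k}$ except with probability $e^{-k}$. These are our last events, one for each $f$.

\emph{Consequences.} Let $v,v'\in\cA$ and $r=\|v-v'\|$. The ball with diameter $[v,v']$ fills a fraction $2^{-k}>2\cdot4^{-k}$ of each of the balls of radius $r$ about $v$ and $v'$. So it contains a point $z$ whose direction is bad at neither point. Both gradients are within $Jr$ of $\nabla f(z)$. Both first-order expansions predict $f(z)$ to within $Jr^2/2$. Comparing them gives the first part of \eqref{eq:lip}, and \eqref{eq:taylor}.

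The directions within $60^\circ$ of $-\nabla f(v)$ have measure at least $3^{-k}$, since their cone contains a ball of radius $1/3$ inside the unit ball. One of them is therefore not bad. Along it, $0\le f(v)-r\|\nabla f(v)\|/2+Jr^2/2$ for $r\le4\rho$. The bound on $\Lambda$ gives $f(v)\le J\rho^2$, so we may take $r=\sqrt{2f(v)/J}$. This proves the second part of \eqref{eq:lip}, which is trivial if $f(v)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Let $\nu$ be the first $t$ with $v_t\notin\cA$. Put $\cE=\{\nu>T\}$, $a_t=\E[F(v_t);\nu>t]$ and $g_t=\E[\|\nabla F(v_t)\|^2;\nu>t]$.

\emph{Descent.} For $v\in\cA$, the right side of \eqref{eq:taylor} is non-negative for every $v'\in\re^k$, by \eqref{eq:lip}. On $\{\nu>t\}$ it therefore bounds $F(v_{t+1})\mathbf 1_{\nu>t+1}$, whether or not $v_{t+1}\in\cA$. Also $\E_B\|\nabla F_B\|^2\le\|\nabla F\|^2+8K\beta F/m$ on $\cA$. Using $g_t\ge\frac34\alpha a_t$, we get for small $c_0$
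\begin{equation}\label{eq:rec}
a_{t+1}\le a_t-\eta(1-3K\lambda\eta)g_t+\frac{24K^2\lambda\beta\eta^2}ma_t\le\Big(1-\frac{\alpha\eta}2\Big)a_t-\frac{\eta g_t}{10}.
\end{equation}
This proves the rate, and shows that $\eta\sum_tg_t\le10\Delta$. Now define
\[D=\max_{t\le\nu\wedge T}\|v_t-v_0\|,\qquad V=\eta\sum_{t<\nu\wedge T}\frac1m\sum_{i\in B_t}q_i(v_t).\]
Use Cauchy--Schwarz for the drift and Doob's inequality for the martingale part. This gives $\E D^2\lesssim\eta^2T\sum_tg_t+\eta^2\beta T\Delta\lesssim\eta T\Delta$. By \eqref{eq:point}, $\E V\lesssim\eta\tau T$. Fix a small universal $\gamma\in(0,1)$. Since $\Delta\le\tau s^2$, the event $\{D\le\gamma\rho,\ V\le\gamma k\}$ fails with probability $\lesssim\eta\tau T/k$.

\emph{Volume.} Fix $G$, the batches and $t\le T$. Let $\Omega_t$ be the set of starting points for which $\nu=t$, $D\le\gamma\rho$ and $V\le\gamma k$. We may assume $2K\beta\eta\le1/2$, so each step map is injective on $\cA$ by \eqref{eq:lip}. Hence the $C^1$ map $v_0\mapsto v_t$ is injective on $\Omega_t$, and it sends $\Omega_t$ into $\cA^c$.

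For $|x|\le1/2$ we have $\log(1-x)\ge-x-x^2$. Apply this to the eigenvalues of $\eta\nabla^2F_B$ at each step, and use $\eta\le1/\beta$. The Jacobian determinant of $v_0\mapsto v_t$ is then at least $e^{-V}\ge e^{-\gamma k}$ on $\Omega_t$. Moreover $\|v_t\|^2-\|v_0\|^2\le5\gamma\rho^2$, so the density $\pi$ of $N(0,s^2I)$ satisfies $\pi(v_0)\le e^{3\gamma k}\pi(v_t)$. A change of variables gives
\[\int_{\Omega_t}\pi\le e^{4\gamma k}\int_{\cA^c}\pi.\]
By Claim~\ref{cl:set}, the right side has expectation at most $Cne^{(4\gamma-c)k}$. Take $\gamma=c/8$ and sum over $t\le T$.
\end{proof}

The radial terms are controlled automatically when the Hessians have a fixed majorant, a hypothesis of the type used in~\cite{Malladi}. They can also be checked directly for a network.

\begin{corollary}
Theorem~\ref{thm:plain} applies in the following cases.
\begin{itemize}
\item[(a)] $\cL$ is $\alpha$-PL, and $-A_i\preceq\nabla^2\ell_i\preceq A_i$ everywhere for fixed matrices with $\|A_i\|\le\beta$, $\tr A_i\le\tau$ and $\|\frac1n\sum_iA_i\|\le\lambda$. Here $\alpha\le\lambda\le\beta\le\tau$, $k\ge\tau/\lambda$ and $\tau s^2\ge\max_i\ell_i(\bar w)$. The constants in Assumption~\ref{as:init} are $\alpha,C\lambda,C\beta,C\tau$ and $\Delta=C\tau s^2$.
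\item[(b)] $\ell_i=\frac12(f_i-y_i)^2$, where $f_i(w)=N^{-1/2}\sum_{j=1}^N(-1)^j\psi(\langle w^{(j)},z_i\rangle)$ and $N$ is even. The data satisfy $\|z_i\|=1$ and $|y_i|\le1$, and the first three derivatives of $\psi$ are bounded by $1$ in absolute value. For all $r\in[0.1,3]$ and standard Gaussian $\xi$, the matrix with entries $\langle z_i,z_j\rangle\E[\psi'(r\langle\xi,z_i\rangle)\psi'(r\langle\xi,z_j\rangle)]$ is $\succeq\mu I$, where $\mu>0$. Finally, $k\ge C\log(2n)$ and $N\ge Ck\|Z\|^2/\mu$, where $Z$ has rows $z_i$. We may take $\bar w=0$, $s=1$, $\alpha=\mu/n$, $\lambda=\beta=\Delta=C$ and $\tau=C\sqrt{1+k\|Z\|^2/n}$.
\end{itemize}
\end{corollary}

In (b), $k=O(n\|Z\|^2\mu^{-2}\log^2(1/\eps))$ trainable parameters thus suffice at constant confidence, however wide the network is.

\begin{proof}
(a) Let $A$ be the majorant of $\ell\in\{\cL,\ell_1,\dots,\ell_n\}$. Then $H=A^{1/2}SA^{1/2}$ with $\|S\|\le1$. So $\|H\|_*\le\tau$, $\|H\|_F^2\le\|A\|\tau$, $|u^THu|\le u^TAu$ and $\|Hu\|^2\le\|A\|u^TAu$. Adding the Taylor bounds at $\bar w\pm s_0u$ and using $\ell\ge0$ gives $\ell(w_0)\le2\ell(\bar w)+s_0^2u^TAu$. Now use $\|s_0^2\|_{L^k}\lesssim s^2$, $\E u^TAu\le\tau$ and $\|u^TAu\|_{L^k}\lesssim\tau+k\|A\|$.

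(b) We have $H_i=\nabla f_i\nabla f_i^T+(f_i-y_i)\nabla^2f_i$, with $\|\nabla f_i\|\le1$, $\|\nabla^2f_i\|_F\le1$ and $\|\nabla^2f_i\|\le N^{-1/2}$. As $N\ge k$, the $L^{2k}$ norm of $\nabla^2f_i\,u$ is $O(1)$.

Given $s_0$, each of $f_i$, $X_i=\tr\nabla^2f_i$, $\langle u,\nabla f_i\rangle$ and $u^T\nabla^2f_i\,u$ has the form $N^{-1/2}\sum_j(-1)^j\xi_j$. The $\xi_j$ are i.i.d., and can be centered because the signs are balanced. Their sub-exponential norm is then $O(1+s_0)$. By Bernstein's inequality, these four quantities have $L^2$ norm $O(1)$ and $L^{2k}$ norm $O(\sqrt k)$. This gives (i) and the bound on $\E\cL(w_0)$.

For (ii), we have $s_0\in[0.1,3]$ except with probability $2e^{-3k/2}$. Condition on such an $s_0$. The Gram matrix of the $\nabla f_i$ is an average of $N$ independent positive semidefinite matrices of norm at most $\|Z\|^2$. By the matrix Chernoff bound~\cite{Tropp}, it is $\succeq\mu I/2$ except with probability $n\exp(-N\mu/(8\|Z\|^2))$. This gives the PL inequality. The vector $X=(X_i)$ is $3\|Z\|$-Lipschitz in $u$, so $\|X\|\lesssim\sqrt n+\sqrt k\|Z\|$ except with probability $e^{-2k}$. The average in (ii) is $\lesssim1+\cL+\|X\|\sqrt{\cL/n}$, which completes the proof.
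\end{proof}

\section{Convergence to Interpolation for Lipschitz Hessians}\label{sec:exact}

So far the horizon has been proportional to $k$. With Lipschitz Hessians, the PL condition returns near the solution that SGD approaches, and the horizon becomes infinite.

\begin{theorem}\label{thm:exact}
Let each $\ell_i$ be $\beta$-smooth, with a Hessian that has nuclear norm at most $\tau$ and is $M$-Lipschitz in operator norm, $M>0$. Let $\cL$ be $\lambda$-smooth and $\alpha$-PL, with $\alpha\le\lambda\le\beta\le\tau$. Consider either of two methods:
\begin{itemize}
\item[(a)] plain SGD \eqref{eq:plain}, if Assumption~\ref{as:init} also holds;
\item[(b)] $T$ steps as in Theorem~\ref{thm:pert}(a), followed by plain SGD within the hyperplane $v_T+\operatorname{range}P_{v_T}$, with the step size in \eqref{eq:plain}.
\end{itemize}
Let $\delta\in(0,1)$ and $\Xi=\log\big(d(1+M^2\Delta/\alpha^3)/\delta\big)$. Let $\eta_0$ be the initial step size and $T=\lceil C\Xi/(\alpha\eta_0)\rceil$. Suppose that, for a large enough universal $C'$,
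\[d\ge k\ge C'\Big(\frac{\tau\,\Xi}{\alpha\delta}+\log n\Big).\]
Then, on an event $\cE$ of probability at least $1-\delta$, the iterates $w_t$ converge to a zero of $\cL$. Moreover,
\[\E[\cL(w_{T+j});\cE]\le(1-\alpha\eta/2)^j\Delta_T\qquad\text{for all }j\ge0.\]
Here $\eta$ is as in \eqref{eq:plain}, and $\Delta_T$ is the bound at time $T$ in Theorem~\ref{thm:plain} or~\ref{thm:pert}, respectively.
\end{theorem}

\begin{proof}
For a point $v$, put $w=\Phi(v)$. Let $\Gamma=G$ in case (a) and $\Gamma=GP_v$ in case (b). Let $\Pi$ project onto the eigenvectors of $\nabla^2\cL(w)$ with eigenvalue at least $\alpha/4$. Its rank is at most $4\tau/\alpha\le ck$. Add the following requirements to the definitions of good points and of $\cA$:
\begin{gather*}
\|G\|\le\sqrt d,\qquad\|\Gamma^T\Pi y\|^2\ge\tfrac45\|\Pi y\|^2\ \text{ for all }y,\\
\|\Gamma^T\nabla^2\cL(w)\Gamma\|\le K\lambda,\qquad\|\Gamma^T\nabla^2\ell_i(w)\Gamma\|\le K\beta\ \text{ for all }i.
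\end{gather*}
The first line follows from (G1)--(G3). The second is already part of $\cA$ in case (a), and follows from \eqref{eq:W} in case (b). At a fixed $v$, the added failure probability is at most $Cne^{-ck}$. Both earlier proofs therefore apply unchanged, and give $\pr(\nu\le T)\le\delta/2$.

Condition on $G$ and the run up to time $T$, with $\nu>T$, and take $v=v_T$. The rest of the run is SGD from $x=0$ on the losses $f_i(x)=\ell_i(w+\Gamma x)$, whose average we call $f$. Put $r=c\alpha/(Md^2)$. On the ball $\|x\|\le r$, their Hessians change by at most $Md^{3/2}r\le\alpha$. So $f$ is $2K\lambda$-smooth and each $f_i$ is $2K\beta$-smooth there. Assume for now that $f(0)\le\alpha r^2/100$.

\emph{The PL condition holds on this ball.} Along gradient flow, $\sqrt\cL$ decreases by at least $\sqrt\alpha/2$ per unit length. Hence every $w'$ is within $2\sqrt{\cL(w')/\alpha}\le2\|\nabla\cL(w')\|/\alpha$ of a zero. In particular, some zero $w^*$ is within $r$ of $w$. Expanding the PL inequality along an eigenvector shows that the non-zero eigenvalues of $\nabla^2\cL(w^*)$ are at least $\alpha/2$. Weyl's inequality then gives $\|(I-\Pi)\nabla^2\cL(w)\|\le Mr$.

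Let $w'=w+\Gamma x$ with $\|x\|\le r$. The segment from $w'$ to a nearest zero lies within $3\sqrt d\,r$ of $w$. Integrating the Hessian along it gives
\[\|(I-\Pi)\nabla\cL(w')\|\le4M\sqrt d\,r\cdot\frac{2\|\nabla\cL(w')\|}\alpha=8cd^{-3/2}\|\nabla\cL(w')\|.\]
For small $c$, it follows that $\|\nabla f(x)\|^2\ge\frac34\|\nabla\cL(w')\|^2\ge\frac34\alpha f(x)$.

\emph{SGD stays in the ball.} The gradient flow of $f$ from $0$ ends within distance $r/3$, at a common zero of the $f_i$. So $\|\nabla f_i(x)\|\le2K\beta\cdot2r/3$ whenever $\|x\|\le r/3$. From such an $x$, both the SGD step and the point $x-\nabla f_i(x)/(2K\beta)$ lie in the ball of radius $r$. The latter gives $\|\nabla f_i(x)\|^2\le4K\beta f_i(x)$.

Consequently \eqref{eq:rec} holds until the first exit from the ball of radius $r/3$. The expected path length up to that exit is at most
\[\sum_{j\ge0}\eta\sqrt{4K\beta(1-\alpha\eta/2)^jf(0)}\lesssim\sqrt{\beta f(0)}/\alpha.\]
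The exit probability is thus $\lesssim\sqrt{\beta f(0)}/(\alpha r)$. Count the case $f(0)>\alpha r^2/100$ as an exit. The same bound covers it, with a larger constant.

Averaging, and using $\beta/\alpha\le d$, we bound the probability of exit by $Cd^{5/2}\sqrt{M^2\Delta_T/\alpha^3}$. This is at most $\delta/2$ by the choice of $T$. Let $\cE$ be the event that $\nu>T$ and no exit occurs. The rate follows from \eqref{eq:rec}. On $\cE$ the path almost surely has finite length, so it converges, and its limit has zero loss.
\end{proof}

\section{Lower Bounds and the Failure of Transformation Invariance}\label{sec:lower}

A quadratic shows that our dimension bounds are close to optimal.

\begin{claim}\label{cl:lower}
For $d\ge2k$ and $\tau,\Delta>0$, there is a $(\tau/2k)$-smooth, $(\tau/k)$-PL loss with $\|\nabla^2\cL\|_*=\tau$ and $\cL(\bar w)=\Delta$ such that, with probability at least $1/2$, every point of the subspace has $\cL\ge\Delta/2$ and $\|\nabla\cL\|^2\ge\tau\Delta/(2k)$.
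\end{claim}

\begin{proof}
Let $\Pi:\re^d\to\re^{2k}$ select the first $2k$ coordinates. Take $\cL(w)=\frac\tau{4k}\|\Pi(w-\bar w)-b\|^2$, with $b$ chosen so that $\cL(\bar w)=\Delta$. The range of $\Pi G$ has the same law as its orthogonal complement. So its squared distance from $b$ is at least $\|b\|^2/2$ with probability at least $1/2$.
\end{proof}

Thus Theorem~\ref{thm:pert}(b) is optimal up to a constant for $k\ge\tau/\lambda$. The example for $k=\lfloor\tau/\alpha\rfloor$ also defeats every smaller $k$. Hence any method needs $k>\tau/\alpha$ to get below half the initial loss with probability above $1/2$.

Our last result gives a counterexample to Claim~1 and Corollary~1 of~\cite{BBM}. It also shows that the random start in Section~\ref{sec:plain} is needed.

\begin{theorem}\label{thm:trap}
Let $\tau\ge1$, $k\ge C\tau$ and $d\ge Ck^3$. There is a loss $\cL$ on $\re^{1+d}$, with $n=1$, $\bar w=0$ and $\cL(0)=1/2$, such that:
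\begin{itemize}
\item[(a)] It satisfies Assumption~\ref{as:init} with $s^2=1/\tau$, and the conditions on the losses in Theorem~\ref{thm:exact}. The constants are $\alpha=1/2$, $\lambda,\beta,\Delta\lesssim1$ and $M\lesssim k$, with $C\tau$ in place of $\tau$.
\item[(b)] With probability $1-Ce^{-ck}$, the matrix $G$ has condition number at most $2$ and $F$ has a zero. On the same event, gradient descent from $v_0=0$ with any constant step $0<\eta\le c$ satisfies $F(v_t)\ge\frac12(\tau/k)^2$ for all $t$, and $F$ has a critical point of at least this value.
\end{itemize}
\end{theorem}

For this loss, once $k\ge C\tau\log d$, Theorem~\ref{thm:exact} shows that randomly initialized gradient descent converges exponentially to zero with probability $0.99$. Yet, with overwhelming probability, $F$ is not PL for any constant.

\begin{proof}
Put $h=\tau/k$. Write $w=(y,z)\in\re\times\re^d$ and $Q=(k/d)\|z\|^2$. Fix smooth compactly supported functions $\chi,\varphi$ with values in $[0,1]$. We require that $\chi=1$ on $[0,21]$, $|\chi'|\le1/2$, $\varphi=1$ on $[0,4]$, and $\varphi=0$ beyond $5$. Define
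\[\cL=\tfrac12r^2,\qquad r(y,Q)=1-y+h\,\chi\Big(\frac{1-y}h\Big)\varphi(Q)\sin\frac Qh.\]

(a) We have $-3/2\le r_y\le-1/2$, so $\cL$ is $\frac12$-PL. The $j$-th derivatives of the oscillating term are $O(h^{1-j})$, and $|r|\lesssim h$ on its support. As a function of $(y,Q)$, the loss therefore has a Hessian $S=O(1)$, third derivatives $O(1/h)$, and $Q$-derivative $rr_Q=O(h)$.

For $Q\ge5$ the loss is $\frac12(1-y)^2$. For $Q\le5$ we have $\|\nabla Q\|\lesssim\sqrt{k/d}$ and
\[\nabla^2\cL=J^TSJ+(2k/d)\,rr_Q\,I_z,\]
where $J$ has rows $\nabla y$ and $\nabla Q$, and $I_z$ projects onto the $z$ coordinates. This Hessian has operator norm $O(1)$, nuclear norm $O(1+hk)=O(\tau)$, and Lipschitz constant $O(1/h)$. Finally, $\|Ju\|\lesssim|u_1|+\sqrt{k/d}\,\|u\|$, which is $O(\sqrt k)$ in $L^{2k}$, and $\cL(w_0)\lesssim1+s_0^2u_1^2$. These bounds give Assumption~\ref{as:init}.

(b) Let $a^T$ be the first row of $G$, let $G'$ be the remaining rows, and put $\Sigma=(k/d)G'^TG'$. On the subspace, $y=\langle a,v\rangle$ and $Q=v^T\Sigma v$. With probability $1-Ce^{-ck}$ we have $0.9\le\|a\|\le1.1$ and $\|\Sigma-I\|\lesssim\sqrt{k/d}$~\cite{Ver}. The latter is at most $h$ times a constant that we may make as small as we wish. On this event $G$ has condition number at most $2$, and $F$ is $C$-smooth. It has a zero because $r$ changes sign along $a$.

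Write $v=p\,a/\|a\|+v^\perp$ with $v^\perp\perp a$. As $1-\|a\|p$ ranges over $[2h,20h]$, the number $p$ stays in $[0.8,1.2]$, and $p^2$ covers an interval longer than $2\pi h$. Choose such a value $p_*$ with $p_*^2\in2\pi h\mathbb Z$. On the truncated cone
\[\mathcal C=\{0\le p\le p_*,\ \|v^\perp\|\le hp\}\]
we have $r\ge h$. We show that $\mathcal C$ is invariant. A gradient step from $v\in\mathcal C$ is
\[v^+=(1-2\eta rr_Q)\,v+\eta r\big(|r_y|a-2r_Q(\Sigma-I)v\big).\]
Both coefficients are non-negative, and both vectors lie in the convex cone $\|v^\perp\|\le hp$. So $v^+$ lies in that cone.

For fixed $v^\perp$ and $\eta\le c$, the map $p\mapsto p-\eta\,\partial_pF$ is increasing. Hence $p^+\le p_*-\eta\,\partial_pF(p_*,v^\perp)$. At $(p_*,v^\perp)$ we have $r\ge h$, both cutoffs are locally equal to $1$, and $|Q-p_*^2|\le h/10$. Therefore
\[\partial_pr=-\|a\|+2\langle\Sigma v,a/\|a\|\rangle\cos(Q/h)\ge-1.1+1.5\cdot0.9>0\]
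at that point, and $p^+\le p_*$.

The iterates thus stay in the compact set $\mathcal C$, where $F\ge h^2/2$. Their gradients tend to zero by the descent lemma, so $\mathcal C$ contains a critical point.
\end{proof}

\end{document}
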